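# Limits of Localization of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The local growth function counts the algorithms that a learning method actually produces on the subsamples of a data set of length $L$. We ask how small the best method can make it when the target function ranges over a given family. For correct methods, it is either bounded or at least $\lfloor L/2\rfloor$ for every $L$, and this threshold is sharp up to an additive constant. It is bounded if and only if the family consists of one rule with a bounded hierarchy of exceptions. When training errors are admitted, the families fall into exactly four types, which are described completely.

**Keywords:** computational learning theory, local growth function, incorrectness degree, rules with exceptions, Littlestone dimension, list replicability.

Vorontsov [1] showed that the growth function in the Vapnik–Chervonenkis bounds can be replaced by a local growth function, which counts only the algorithms obtained in training. He concluded that the ability of a method to localize the family matters more than the complexity of the family. This raises a question that does not appear to have been studied: which families can be localized, and must correctness on the training set be sacrificed to do so? We answer it for arbitrary families of binary classifiers. The main result is a structure theorem. If a correct method keeps the local growth function below $\lfloor L/2\rfloor$ for even one length $L$, then the family is a system of rules with exceptions, and another correct method has a local growth function bounded independently of $L$.

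The problem is stated in Section 1. Section 2 describes earlier work and the known facts used below. Hierarchical families are introduced in Section 3, where a localizing method for them is constructed.

In Section 4, a hierarchy is recovered from the behavior of a method on pairs of objects. In Section 5, this yields the gap between bounded and linear growth. It also characterizes the families that can be learned with a short list of outputs depending on the target alone.

Methods that make up to $s$ training errors are considered in Section 6. If the Littlestone dimension is finite, the length $L$ in the Sauer bound can be replaced by $L/(s+1)$, up to a constant factor. If it is infinite, the growth remains at least linear. The resulting classification is given in Section 7.

## 1. THE LOCALIZATION PROBLEM

Let $X$ be an arbitrary object space. By an *algorithm* we mean a function $X\to\{0,1\}$; computability is not considered. A nonempty family $A$ of possible target functions is given. Its restriction to $Z\subseteq X$ is denoted by $A|_Z$.

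A *sample* is a finite multiset of objects labeled by some $y^*\in A$. Objects may repeat, as they do in independent sampling, and errors are counted with multiplicity. A *learning method* $\mu$ maps samples to algorithms. It sees only its training sample, and its output need not belong to $A$.

**Definition 1** (see [1]). Let $X^L$ be a sample of length $L=l+k$. The *local growth function* $\Delta_L^l(\mu,X^L)$ is the number of distinct error vectors on $X^L$ of the algorithms $\mu(S)$, where $S$ runs over all subsamples of $X^L$ of length $l$.

Equivalently, it is the number of distinct restrictions of these algorithms to $X^L$.

**Definition 2.** For an integer $s\ge0$, a method is *$s$-correct* if $\mu(S)$ makes at most $s$ errors on $S$ for every sample $S$. A $0$-correct method is called *correct*.

In the terminology of [1], an $s$-correct method has incorrectness degree at most $s/l$. Let $Q^{lk}_{\nu,\varepsilon}$ be the fraction of partitions of $X^L$ for which the testing error frequency exceeds the training one by more than $\varepsilon$. Theorem 2 of [1] gives

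$$Q^{lk}_{\nu,\varepsilon}(\mu,X^L)\le\Delta_L^l(\mu,X^L)\,\Gamma_L^l(\varepsilon,s/l),\tag{1.1}$$

where $\Gamma_L^l$ is the largest hypergeometric tail for a single algorithm. We study the best possible value of the first factor.

**Definition 3.** The *optimal local growth function* of $A$ is

$$\Lambda_A(L,s)=\min_{\mu}\ \max_{0<l<L}\ \max_{X^L}\ \Delta_L^l(\mu,X^L).$$

The minimum is over all $s$-correct methods. The last maximum is over all samples of length $L$, with all targets $y^*\in A$.

## 2. DIMENSIONS AND STABILITY OF LEARNING

The *VC-dimension* $h$ of $A$ is the largest size of a set on which $A$ realizes all labelings. By the Sauer lemma [2], $A$ has at most $C_L^0+\dots+C_L^h$ restrictions to $L$ objects. Haussler's theorem [3] states that a subfamily whose members differ pairwise on at least a fraction $\rho$ of a given sample has at most

$$e(h+1)(2e/\rho)^h\tag{2.1}$$

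members.

Consider complete binary trees whose inner vertices carry objects and whose two outgoing edges carry the labels 0 and 1. The *Littlestone dimension* $d$ of $A$ is the largest depth of such a tree in which every branch agrees with a member of $A$ [4]. The empty family has dimension $-1$, and always $h\le d$. If an object splits a family into two parts of dimension at least $j$, then the family has dimension at least $j+1$. By a theorem of Shelah and Hodges (see [5]), if $d=\infty$, then for every $n$ there are objects $x_1,\dots,x_n$ and algorithms $a_0,\dots,a_n\in A$ such that

$$a_j(x_i)=1\iff i\le j.\tag{2.2}$$

We also use the finite form of the Erdős–Rado canonical theorem [6]. For every $m$ there is an $n$ such that any coloring of the pairs $x<y$ of an ordered $n$-element set, with any number of colors, is *canonical* on some $m$-element subset. This means that the coloring is constant there, or is an injective function of $x$, of $y$, or of the pair $(x,y)$.

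The closest earlier results concern random samples. Finite Littlestone dimension characterizes the families that have an accurate method whose output lies, with high probability, in a short list depending on the distribution [5, 7, 8]. It also yields learning with bounded mutual information [9]. The Shannon analogue of $\ln\Delta_L^l$, called evaluated conditional mutual information, can be made $O(h)$ for every family by a randomized method [10].

These results admit training errors and disregard rare samples, whereas Definition 1 counts every subsample. For correct methods, neither of the two dimensions turns out to decide whether the count can be bounded.

## 3. HIERARCHICAL FAMILIES

**Definition 4.** Let $r\ge1$. The empty family has *type* $(0,r)$. For $t\ge1$, a family $A$ has type $(t,r)$ if there are an algorithm $g$, called the *rule*, and a partition of the object space into any number of *blocks* such that

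1. every $a\in A$ differs from $g$ on at most $r$ blocks;
2. for every block $B$, the family of *exceptions* $A|_B\setminus\{g|_B\}$ has type $(t-1,r)$.

A family is *hierarchical* if it has type $(t,r)$ for some finite $t$ and $r$.

For example, the sets of at most $r$ objects form a family of type $(2,r)$. The unions of at most $r$ classes of an equivalence relation, with at most $r$ objects removed from each class, form a family of type $(3,r)$. Rules with local exceptions were studied as a representation of concepts in [11].

The following properties are immediate from the definition.

**(H1)** Type $(t,r)$ is inherited by subfamilies and is preserved when $t$ or $r$ increases.

**(H2)** Adding one algorithm to a family of type $(t,r)$ gives a family of type $(t+1,r)$. The new algorithm serves as the rule, and there is a single block.

**(H3)** Suppose that $A|_B$ has type $(t,r)$ for every block $B$ of a partition, and every $a\in A$ differs from a fixed algorithm on at most $r$ blocks. Then $A$ has type $(t+1,r)$. The second assumption is automatic if there are at most $r$ blocks.

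**Theorem 1.** *Let $A$ have type $(t,r)$, and set $N_0=0$ and $N_j=(1+N_{j-1})^r$. There is a correct method that, for each target $y^*\in A$, returns at most $N_t$ distinct algorithms on all samples labeled by $y^*$. In particular, $\Lambda_A(L,0)\le N_t$ for all $L$.*

**Proof.** We use induction on $t$, the case $t=0$ being vacuous. Given a sample $S$, define the output separately on each block $B$. If the part of $S$ in $B$ agrees with the rule $g$, return $g|_B$. Otherwise, this part is labeled by an exception, and we apply the method for $A|_B\setminus\{g|_B\}$ to it. The result is correct on $S$.

Fix $y^*$. On the blocks where $y^*=g$, the output is always $g$. There are at most $r$ other blocks, and on each of them there are at most $1+N_{t-1}$ possible outputs. This proves Theorem 1.

## 4. SEPARATING SYSTEMS AND THE STRUCTURE THEOREM

Suppose that every ordered pair of distinct objects $x,y$ is assigned an algorithm $u_{xy}$ with $u_{xy}(x)=1$ and $u_{xy}(y)=0$. For $a\in A$ and $x\in Z\subseteq X$, set

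$$U_Z(a,x)=\begin{cases}\{u_{xz}\mid z\in Z,\ a(z)=0\},&a(x)=1,\\ \{u_{zx}\mid z\in Z,\ a(z)=1\},&a(x)=0.\end{cases}$$

**Definition 5.** The algorithms $u_{xy}$ form a *separating system of order $K$* for $A$ if $|U_X(a,x)|\le K$ for all $a\in A$ and $x\in X$.

If no member of $A$ equals 1 at $x$ and 0 at $y$, the choice of $u_{xy}$ is immaterial, and we may take the indicator of $\{x\}$.

In this section, a separating system of order $K\ge1$ is fixed and $m=2K^2+2K+1$. A finite set $W\subseteq X$ is called *uniform* if every $a\in A$ takes one of its two values at most $2K$ times on $W$. Such sets are analogous to the good sets of Malliaris and Shelah [12].

**Lemma 2.** *There is a number $n=n(K)$ such that any $n$ distinct objects include a uniform set of size $mK+2K+1$.*

**Proof.** Order the objects and color each pair $x<y$ in two ways, by $u_{xy}$ and by $u_{yx}$. Two applications of the Erdős–Rado theorem give a set $W$ of the required size on which both colorings are canonical.

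The first coloring is not constant, since $u_{xy}(y)\ne u_{yz}(y)$ for $x<y<z$. Hence, either pairs with different first elements have different colors, or pairs with different second elements do. Suppose that some $a\in A$ has $K+1$ ones on $W$ that all precede $K+1$ zeros. In the first case, $|U_X(a,y)|>K$ for each of these zeros $y$. In the second, $|U_X(a,x)|>K$ for each of these ones $x$. Both are impossible. The second coloring similarly excludes $K+1$ zeros preceding $K+1$ ones.

If $a$ took each value at least $2K+1$ times, the first value to occur $K+1$ times would be followed by at least $K+1$ occurrences of the other. Therefore, $W$ is uniform. This proves Lemma 2.

To measure the complexity remaining on a set $Z$, define

$$\kappa(a,Z)=\max\{|U_Z(a,x)|+|U_Z(a,y)|:\ x,y\in Z,\ a(x)\ne a(y)\},$$

with $\kappa(a,Z)=0$ if $a$ is constant on $Z$. Let $\kappa(Z)=\max_{a\in A}\kappa(a,Z)$. These quantities do not exceed $2K$ and do not increase when $Z$ shrinks.

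Let $W\subseteq Z$ be a uniform set of size $m$. Since $m>4K$, the family splits into $A_0$ and $A_1$, where the members of $A_b$ differ from $b$ at no more than $2K$ objects of $W$. Set

$$Z_b=\{x\in Z\mid a(x)\ne b\ \text{for some}\ a\in A_b\},\qquad b=0,1.$$

**Lemma 3.** *There are mappings $\gamma_0$ and $\gamma_1$, defined on $Z_0$ and $Z_1$ respectively, with the following properties.*

(a) *For $a\in A_b$, the mapping $\gamma_b$ takes at most $mK$ values on $\{x\in Z\mid a(x)\ne b\}$.*

(b) *If $a\in A_b$ and $\gamma_b$ is constant on $Y\subseteq Z_b$, then $\kappa(a,Y)\le\max\{\kappa(a,Z)-1,0\}$.*

(c) *The set $Z_0\cap Z_1$ can be split into at most $M=8mK\cdot4^K$ parts, on each of which $\gamma_0$ or $\gamma_1$ is constant.*

**Proof.** We construct $\gamma_0$ and prove (a) and (b) for it. The case $b=1$ is symmetric.

Let $x\in Z_0$, and choose $a'\in A_0$ with $a'(x)=1$. More than $2K^2$ objects $z\in W$ satisfy $a'(z)=0$, and $u_{xz}$ takes at most $K$ values for them. Hence, some algorithm equals $u_{xz}$ for more than $2K$ objects $z\in W$. Take it as $\gamma_0(x)$.

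Now let $a$ be *any* member of $A_0$ with $a(x)=1$. It vanishes at one of these objects $z$, so

$$\gamma_0(x)\in U_Z(a,x)\cap U_Z(a,z)\quad\text{for some }z\in W.\tag{4.1}$$

The union of the sets $U_Z(a,z)$ over $z\in W$ has at most $mK$ elements, which gives (a).

Suppose that $\gamma_0(x)=u$ for all $x\in Y$. Then $u=1$ on $Y$, so $u$ belongs to none of the sets $U_Y(a,x)$. By (4.1), we have $|U_Y(a,x)|\le|U_Z(a,x)|-1$ whenever $x\in Y$ and $a(x)=1$. This gives (b).

To prove (c), let $T\subseteq Z_0\cap Z_1$ be a finite set on which both $\gamma_0$ and $\gamma_1$ are injective. For $x\in T$, choose $a_x\in A_0$ and $a'_x\in A_1$ with $a_x(x)=1$ and $a'_x(x)=0$. Draw an arc from $x$ to $y\in T\setminus\{x\}$ if $a_x(y)=1$ or $a'_x(y)=0$. By (a), each out-degree is at most $2mK-2$. The underlying graph has average degree at most $4mK-4$. By Turán's theorem, it has an independent set $T'$ with $|T'|\ge|T|/(4mK)$.

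For $x\in T'$, set

$$O_x=\{u_{xy}\mid y\in T'\setminus\{x\}\},\qquad I_x=\{u_{yx}\mid y\in T'\setminus\{x\}\}.$$

We have $O_x\subseteq U_X(a_x,x)$ and $I_x\subseteq U_X(a'_x,x)$, so each of these sets has at most $K$ elements. They are disjoint, since their members take different values at $x$. On the other hand, $u_{xy}\in O_x\cap I_y$ for $x\ne y$.

We now use the standard argument for set pairs (cf. [13]). Color the algorithms involved red or blue, independently and equiprobably. The events "$O_x$ is red and $I_x$ is blue" are pairwise disjoint, and each has probability at least $4^{-K}$. Thus, $|T'|\le4^K$ and $|T|\le M/2$.

Finally, take $T$ of maximum size. Every object of $Z_0\cap Z_1$ shares its value of $\gamma_0$ or of $\gamma_1$ with an object of $T$, which gives (c). This proves Lemma 3.

**Theorem 4.** *A family with a separating system of order $K$ has type $(6K^2+9K+2,\ r)$, where $r=\max\{n,M+2\}$ depends only on $K$.*

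**Proof.** For integers $1\le p\le2K$ and $0\le q\le p$, call $Z$ a *$(p,q)$-set* if $\kappa(Z)\le p$ and there are a partition $\Pi$ of $Z$ and a value $b\in\{0,1\}$ such that

1. $\kappa(B)<p$ for every block $B\in\Pi$;
2. every $a\in A$ with $\kappa(a,Z)>q$ equals $b$ on $Z$ outside at most $mK$ blocks.

Any set with $\kappa(Z)\le p$ is a $(p,p)$-set, as the partition into single objects shows. In particular, $X$ is a $(2K,2K)$-set. If $\kappa(Z)=0$, then $A|_Z$ consists of constants and has type $(2,r)$ by (H2).

Arrange the $2K^2+3K$ pairs $(p,q)$ lexicographically. We show by induction that, for the $i$th pair, $A|_Z$ has type $(3i+2,r)$ for every $(p,q)$-set $Z$. Put $t=3i-1$. The induction hypothesis and the preceding remarks give

$$A|_Y\ \text{has type}\ (t,r)\quad\text{if }\kappa(Y)<p\text{ or }Y\text{ is a }(p,q-1)\text{-set}.\tag{4.2}$$

If $\Pi$ has fewer than $n$ blocks, the claim follows from (4.2) and (H3). Otherwise, Lemma 2 gives a uniform set of $mK+2K+1$ objects lying in distinct blocks. Every $a$ with $\kappa(a,Z)>q$ takes the value $b$ at least $2K+1$ times on this set. By uniformity, it takes the other value at most $2K$ times. Let $W$ consist of any $m$ of these objects, and apply Lemma 3. All such algorithms $a$ lie in $A_b$, that is,

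$$\kappa(a,Z)\le q\quad\text{for all }a\in A_{1-b}.\tag{4.3}$$

Split $Z$ into $Z\setminus Z_1$, $Z_1\setminus Z_0$, and the parts given by (c), discarding empty sets. There are at most $r$ pieces. By (H3), it suffices to show that $A$ has type $(t+2,r)$ on each of them.

First, consider $Z\setminus Z_1$. All members of $A_1$ equal 1 there. Partition this set into the level sets of $\gamma_0$ and the block $Z\setminus(Z_0\cup Z_1)$, on which every member of $A$ is constant. By (b), each block has $\kappa<p$. By (a), each member of $A_0$ vanishes outside at most $mK\le r$ blocks. It follows from (4.2) and (H3) that $A_0$ has type $(t+1,r)$ on $Z\setminus Z_1$. By (H2), $A$ has type $(t+2,r)$ there. The piece $Z_1\setminus Z_0$ is treated symmetrically.

Next, consider a nonempty part $Y\subseteq Z_0\cap Z_1$ on which $\gamma_c$ is constant, $c\in\{0,1\}$. Since $Z_{1-b}$ is nonempty, some member of $A_{1-b}$ is nonconstant on $Z$. Hence, $q\ge1$ by (4.3).

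If $c=b$ and $q<p$, then (b) and (4.3) give $\kappa(Y)<p$, and (4.2) applies.

In the remaining cases, $c=1-b$ or $q=p$. Then $\kappa(a,Z)\le q$ for all $a\in A_c$, and (b) gives $\kappa(a,Y)\le q-1$ for these algorithms. Thus, every $a$ with $\kappa(a,Y)>q-1$ belongs to $A_{1-c}$. Partition $Y$ into the level sets of $\gamma_{1-c}$. By (a), every such $a$ equals $1-c$ outside at most $mK$ blocks. Both mappings are constant on each block, so each block has $\kappa<p$ by (b). Therefore, $Y$ is a $(p,q-1)$-set, and (4.2) applies again.

The induction is complete, and the last pair gives the stated type for $Z=X$. This proves Theorem 4.

## 5. THE GAP BETWEEN BOUNDED AND LINEAR GROWTH

**Theorem 5.** *Let $A$ be nonhierarchical, $\mu$ be $s$-correct, and $l=2s+2$. Then, for every $k\ge1$, there is a sample of length $L=l+k$ such that*

$$\Delta_L^l(\mu,X^L)\ge1+\left\lfloor\frac{k}{s+2}\right\rfloor.\tag{5.1}$$

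*The same holds for every $l\ge2s+2$ if some subfamily $\{a\in A\mid a(x_0)=b\}$ is nonhierarchical. This is the case, in particular, if all members of $A$ agree at some object.*

**Proof.** Set $K=\lfloor k/(s+2)\rfloor$, and suppose that $\Delta_L^l(\mu,X^L)\le K$ for all samples. For a pair $x,y$ labeled $1,0$ by some member of $A$, let $u_{xy}$ be the output of $\mu$ on $s+1$ copies of each of the two labeled objects. Since $\mu$ makes at most $s$ errors, $u_{xy}(x)=1$ and $u_{xy}(y)=0$.

Suppose that $U_X(a,x)$ contains $K+1$ distinct algorithms, arising from objects $z_0,\dots,z_K$. Any $K+1$ distinct functions have distinct restrictions to some set of at most $K$ objects. Indeed, as long as two restrictions coincide, adding one suitable object increases the number of restrictions.

Form a sample from these distinguishing objects and from $s+1$ copies of each of $x,z_0,\dots,z_K$, all labeled by $a$. Its length is at most

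$$K+(K+2)(s+1)=l+K(s+2)\le L.$$

Extending it to length $L$ gives $\Delta_L^l\ge K+1$, contrary to the assumption. Thus, the algorithms $u_{xy}$ form a separating system of order $K$. By Theorem 4, $A$ is hierarchical, a contradiction.

For the second assertion, apply this argument to the subfamily. Add $l-2s-2$ copies of $x_0$ with label $b$ to every training sample and to $X^L$. This proves Theorem 5.

**Corollary 1.** The following conditions are equivalent.

1. The family $A$ is hierarchical.
2. Some correct method returns a uniformly bounded number of algorithms for each target.
3. The function $\Lambda_A(L,0)$ is bounded.
4. $\Lambda_A(L,0)<\lfloor L/2\rfloor$ for at least one $L$.

Indeed, Theorem 1 gives $1\Rightarrow2$, the implications $2\Rightarrow3\Rightarrow4$ are obvious, and Theorem 5 with $s=0$ gives $4\Rightarrow1$.

The next result shows that the threshold is sharp.

**Theorem 6.** *Let $A$ consist of the indicators of the rows and columns of $X=\mathbb N\times\mathbb N$. Then $A$ is nonhierarchical, and, for $L>2s+2$,*

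$$\left\lfloor\frac{L-s}{s+2}\right\rfloor\le\Lambda_A(L,s)\le\left\lfloor\frac{L}{s+2}\right\rfloor+2.$$

**Proof.** Suppose that $A$ is hierarchical, and let $F(a)$ be the set of outputs of the method of Theorem 1 for the target $a$. These sets have bounded size. By the sunflower lemma [14], there are infinitely many columns for which any two of the sets $F(a)$ have the same finite intersection $F$. An algorithm outside $F$ occurs for at most one of these columns.

We can therefore choose distinct columns $j_1,j_2,\dots$ such that every output common to row $i$ and column $j_i$ lies in $F$. Put $x_i=(i,j_i)$. For $i\ne i'$, the sample $\{(x_i,1),(x_{i'},0)\}$ agrees with both row $i$ and column $j_i$. Hence, some member of $F$ separates $x_i$ from $x_{i'}$. Finitely many algorithms cannot separate all pairs of an infinite set, so $A$ is nonhierarchical. The lower bound now follows from (5.1).

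For the upper bound, return the zero algorithm if at most $s$ training elements have label 1. Otherwise, return the union of all members of $A$ that agree with the sample. This method is $s$-correct.

By symmetry, assume that the target is a row. The output is zero, the row itself, or the union of the row with the column through an object occurring at least $s+1$ times. Such a union differs from the row on $X^L$ only if $X^L$ contains another object of that column. Thus, each additional error vector requires at least $s+2$ elements of $X^L$ in its own column. This proves Theorem 6.

The structure theorem also applies to randomized methods that are only approximately correct. In list replicability [8], the list may depend on the distribution of objects. If this dependence is forbidden, only hierarchical families remain.

**Corollary 2.** A family $A$ is hierarchical if and only if there are numbers $K$ and $l$, a randomized method, and lists $F(a)$, $a\in A$, of at most $K$ algorithms with the following property. For every target $a$ and every finitely supported distribution on $X$, the method trained on $l$ independent objects returns, with probability greater than $K/(K+1)$, a member of $F(a)$ whose error probability is less than $1/2$.

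**Proof.** For a hierarchical family, use the method of Theorem 1 with $K=N_t$. By the union bound, its error probability reaches $1/2$ with probability at most $K2^{-l}$. It remains to take $l$ large.

Conversely, let $x,y$ be labeled $1,0$ by some target, and take the uniform distribution on $\{x,y\}$. An algorithm with error probability less than $1/2$ is correct at both objects. Hence, some such algorithm $u_{xy}$ is returned with probability greater than $1/(K+1)$. The law of the output is the same for all targets $a$ with $a(x)=1$ and $a(y)=0$. For each of them, the output lies outside $F(a)$ with probability less than $1/(K+1)$, so $u_{xy}\in F(a)$. We obtain a separating system of order $K$, and Theorem 4 applies. This proves Corollary 2.

## 6. METHODS THAT ADMIT TRAINING ERRORS

The following proof uses ranks of the kind introduced by Moran and Yan [15] for private learning, together with majority votes over good sets [12, 15]. We combine them with the packing bound (2.1) to control all subsamples at once.

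**Theorem 7.** *Let $A$ have finite Littlestone dimension $d$ and VC-dimension $h$. For every $s$, there is an $s$-correct method such that, for all $L>s$, all $l$, and all $X^L$,*

$$\Delta_L^l(\mu,X^L)\le C(d)\left(\frac{L}{s+1}\right)^h.\tag{6.1}$$

**Proof.** For $0\le j\le d+1$, let $R_j$ consist of all algorithms $g$ with the following property: for any set of at most $2d+1-j$ objects, the members of $A$ agreeing with $g$ on this set form a family of Littlestone dimension at least $j$. Then $A\subseteq R_0$ and $R_{d+1}=\varnothing$. For $j\le d$, a member of $R_j$ agrees with some member of $A$ on any $d+1$ objects. Therefore, $R_j$ has Littlestone dimension at most $d$ and VC-dimension at most $h$.

Put $\eta=1/(4d+4)$ and $N=4\eta^{-d}$. We claim that, for $j\le d$, any finite $G\subseteq R_j$ with $|G|\ge N$ has a subfamily whose majority vote lies in $R_{j+1}$.

If some object splits the current family into two parts, each larger than an $\eta$-fraction of it, pass to a part of smaller Littlestone dimension. This can happen at most $d$ times. We arrive at a family $G'$ with $|G'|\ge4$ in which, at each object, at most an $\eta$-fraction of the members disagree with the majority vote $g^*$.

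Let $Y$ contain at most $2d-j$ objects. At least $(1-2d\eta)|G'|\ge2$ members of $G'$ agree with $g^*$ on $Y$. Two of them differ at some object $x$. Apply the definition of $R_j$ to both of them on $Y\cup\{x\}$. It shows that $x$ splits the members of $A$ agreeing with $g^*$ on $Y$ into two families of dimension at least $j$. Hence, $g^*\in R_{j+1}$, as claimed.

Set $s_j=4^{j-d}(s+1)$. Given a sample $S$, the method finds the largest $j\le d$ for which some member of $R_j$ makes fewer than $s_j$ errors on $S$, and returns such a member. The value $j=0$ is always available, and $s_j\le s+1$. Thus, the method is well defined and $s$-correct.

Fix $X^L$, and let $O_j$ be the set of algorithms returned with index $j$ on its subsamples. Measure distance by the number of disagreements on $X^L$. Let $g=\mu(S)$ be returned with index $j$. Every member of $O_j$ at distance less than $s_j$ from $g$ makes fewer than $2s_j$ errors on $S$. If there were $N$ such members, the claim would give a majority vote in $R_{j+1}$ with fewer than $4s_j$ errors on $S$. For $j=d$, this contradicts $R_{d+1}=\varnothing$. For $j<d$, it contradicts the choice of $j$.

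Consequently, a maximal subset of $O_j$ with pairwise distances at least $s_j$ has at least $|O_j|/N$ members. By (2.1),

$$|O_j|\le Ne(h+1)\left(\frac{2e\,4^dL}{s+1}\right)^h.$$

Summing over $j$ and using $h\le d$ gives (6.1). This proves Theorem 7.

For infinite Littlestone dimension, training errors do not remove linear growth. The use of Ramsey's theorem on thresholds follows [5].

**Theorem 8.** *Let $A$ have infinite Littlestone dimension, $\mu$ be $s$-correct, $l\ge2s+2$, and $k\ge1$. Then $\Delta_L^l(\mu,X^L)\ge k+1$ for some sample of length $L=l+k$.*

**Proof.** Take a sufficiently long chain (2.2), ordered by its indices. For objects $z_0<z_1<\dots<z_{2l}$ of the chain, train $\mu$ on $z_1,z_3,\dots,z_{2l-1}$, with the first $\lfloor l/2\rfloor$ labeled 1 and the others labeled 0. Color the tuple by the values of the output at $z_0,\dots,z_{2l}$. By Ramsey's theorem, there are objects $w_0<\dots<w_{2l+k}$ all of whose tuples have the same color $(v_0,\dots,v_{2l})$.

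Each label occurs more than $s$ times in training, so this vector is nonconstant. Hence, for some odd $i$, the values $v_{i-1},v_i,v_{i+1}$ are not all equal.

For $j=0,\dots,k$, let $S_j$ consist of the objects $w_p$ with odd $p<i$, the object $w_{i+j}$, and the objects $w_{p+k}$ with odd $p$, $i<p<2l$. Label each $S_j$ as above. Their union $X^L$ has length $l+k$ and is labeled by a single member of $A$.

Changing an even-numbered member of a tuple does not change the training sample. Therefore, the values of $\mu(S_j)$ on $w_i,\dots,w_{i+k}$ are

$$\underbrace{v_{i-1},\dots,v_{i-1}}_{j},\ v_i,\ \underbrace{v_{i+1},\dots,v_{i+1}}_{k-j}.$$

These $k+1$ vectors are distinct. This proves Theorem 8.

## 7. FOUR TYPES OF FAMILIES

**Theorem 9.** *Every family $A$ belongs to exactly one row of the table. The bounds in that row hold for all $L\ge5$ and $0\le s\le L/10$, with a constant $C$ depending only on $A$.*

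| Type | Family | Lower bound for $\Lambda_A(L,s)$ | Upper bound for $\Lambda_A(L,s)$ |
|---|---|---|---|
| I | hierarchical | $1$ | $C$ |
| II | nonhierarchical, $d<\infty$ | $\lfloor (L-s)/(s+2)\rfloor$ | $C\,(L/(s+1))^h$ |
| III | $d=\infty$, $h<\infty$ | $L-2s-1$ | $C_L^0+\dots+C_L^h$ |
| IV | $h=\infty$ | $\tfrac12e^{L/80}$ | $2^L$ |

**Proof.** By Theorems 1 and 8, hierarchical families have $d<\infty$. Since $h\le d$, the four cases are disjoint and exhaustive. Row I follows from Theorem 1, and row II from Theorems 5 and 7. In row III, the lower bound is Theorem 8 with $l=2s+2$. The upper bound is the Sauer lemma applied to any correct method with outputs in $A$.

In row IV, the upper bound is trivial. For the lower bound, put $l=\lfloor L/2\rfloor$, so that $l\ge2L/5$ and $s\le l/4$. Take $2l$ objects on which $A$ realizes all labelings, and label them uniformly at random. For a fixed partition into halves, the number of testing errors is binomial with parameters $l$ and $1/2$. Hence, for some labeling, at least half of the partitions give a testing error frequency of at least $1/2$. The training error frequency is always at most $1/4$.

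On such a partition, the training frequency is at least $1/8$ below the overall frequency. For a fixed error vector, Hoeffding's inequality for sampling without replacement [16] bounds the fraction of these partitions by $e^{-l/32}$. Thus, at least $\frac12e^{l/32}\ge\frac12e^{L/80}$ error vectors occur. If $L$ is odd, adding one object does not decrease their number. This proves Theorem 9.

We conclude with three comments.

**1.** The table determines when the complexity factor in (1.1) can be made independent of the sample length. For type I, this is achieved by a correct method. For type II, it is achieved at a fixed positive incorrectness degree $\sigma<1$. Taking $l=k$ and $s=\lfloor\sigma l\rfloor$ in Theorem 7 gives

$$Q^{lk}_{\nu,\varepsilon}\le C(d)\,(2/\sigma)^h\,\Gamma_L^l(\varepsilon,\sigma).$$

For type III, Theorem 8 rules it out for every $\sigma<1/2$. This type includes the linear decision rules, since they contain thresholds. All these statements concern the worst data set, and the local growth function on a particular one may be smaller.

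**2.** The boundary between types I and II is not determined by $h$ or $d$. The sets of at most $r$ objects of an infinite space have $h=d=r$ and belong to type I. The rows and columns of Theorem 6 have $d\le2$ and belong to type II.

**3.** The additional assumption in the second part of Theorem 5 cannot be dropped. Let $A$ consist of the singletons of an infinite set and their complements. The set-pair argument in Lemma 3 shows that $A$ has no separating system of finite order. By Theorem 1, it is nonhierarchical.

Nevertheless, its local growth can be bounded when $k\le l$. Return a constant if only one label occurs, and return the target if the sample determines it. Otherwise, the sample consists of copies of one positive object $x$ and one negative object $y$. Return $\{x\}$ if $x$ occurs at least $l/2$ times, and $X\setminus\{y\}$ if it does not. At most four objects occur that often in $X^L$, so $\Delta_L^l\le7$. We have not characterized bounded growth under the sole constraint $l=k$ for families that violate the additional assumption.
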